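# The Cost of Nearly Minimal Size Grammars under Unbounded Vacillation

Claude

*Autonomous unpublished manuscript*

## Abstract

A vacillating learner, given positive data for a language, eventually alternates among finitely many grammars for it. Case, Jain and Sharma asked when these final grammars can be made nearly minimal, that is, recursively bounded in terms of the least grammar $i$ for the language. They proved that no learning power is lost if finitely many anomalies are tolerated and the number of final grammars is bounded by a *constant*. They also proved that power is lost if this number is merely finite.

We locate the boundary between these cases. Let the number of final grammars be at most $\beta(i)$, for an arbitrary nondecreasing function $\beta$. Then no power is lost *if and only if* $\beta$ has a recursive upper bound. For recursive $\beta$, in a Kolmogorov programming system, final grammars of size $O((i+1)\beta(i))$ suffice, and this is optimal up to constant rescaling of $i$ and of the size.

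We then drop every assumption of a known bound. Each learner can be replaced by a single learner whose final grammars are recursively bounded in terms of $i$ and $b$, on every language for which the original has at most $b$ final grammars. We determine the cost in both size and vacillation. In a Kolmogorov system, a monotone recursive size bound $h(i,b)\ge b$ is attainable up to a constant factor exactly when $O(M)$ pairs $(i,b)$ satisfy $h(i,b)\le M$. In every acceptable system, $2b+u(b)$ final grammars suffice for any unbounded nondecreasing recursive $u$, but $2b+C$ do not suffice for any constant $C$.

## 1 Preliminaries

Our recursion-theoretic terminology follows Rogers [14]. We write $N=\{0,1,2,\dots\}$ and $I^+=N-\{0\}$. Tuples and finite sets are coded by numbers in a standard way. We fix an acceptable programming system $\varphi$. The language generated by grammar $p$ is $W_p=\mathrm{domain}(\varphi_p)$, and $W_{p,s}$ is the finite part of it enumerated within $s$ steps. The least grammar for an r.e. language $L$ is written $\mathrm{mg}(L)$.

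The *size* of grammar $p$ is the number $p$. A constant factor in size therefore corresponds to an additive constant in length.

For $a\in N$, $L=^aL'$ means that $L$ and $L'$ differ on at most $a$ numbers. $L=^*L'$ means that they differ on finitely many.

**Definition 1** [11] The *content* of a sequence of numbers and pause symbols $\#$ is the set of numbers in it. A *text* for $L$ is an infinite such sequence with content $L$. A *learning function* is a total computable map from finite such sequences to grammars.

$\mathbf F$ and $\mathbf G$ denote learning functions, $T$ denotes a text, and $\sigma,\tau,\rho$ denote finite sequences. $T[x]$ is the initial segment of $T$ of length $x$, and likewise for $\sigma[x]$. Juxtaposition denotes concatenation. A sequence is *over* $X$ if its content is contained in $X$. For finite $X$, $\mathrm{list}(X)$ consists of the members of $X$ in increasing order, followed by one $\#$.

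Rates of growth depend on the programming system. For results about rates we use the optimal systems studied by Schnorr [15].

**Definition 2** The system $\varphi$ is a *Kolmogorov system* if every computable numbering of partial recursive functions can be translated into $\varphi$ by a recursive function $z$ with $z(t)\le c(t+1)$ for some constant $c$.

In any acceptable system, a uniformly r.e. sequence $(V_t)$ has a recursive $z$ with $W_{z(t)}=V_t$. In a Kolmogorov system we may also require $z(t)\le c(t+1)$. We assume that $\varphi$ is a Kolmogorov system only where we say so.

## 2 Vacillation with a Variable Bound

Gold's criterion [11] requires convergence to one grammar. Osherson and Weinstein [13] allowed finitely many. Case [4] introduced numerical bounds and proved that they give a strict hierarchy.

**Definition 3** $\mathbf F(T)$ is the set of *final grammars* of $\mathbf F$ on $T$, namely those equal to $\mathbf F(T[x])$ for infinitely many $x$. Let $a\in N\cup\{*\}$ and $b\in I^+\cup\{*\}$. We say that $\mathbf F$ $\mathbf{TxtFex}^a_b$-*identifies* $L$ if, on every text $T$ for $L$,

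- $\mathbf F$ outputs only finitely many distinct grammars;
- $\mathrm{card}(\mathbf F(T))\le b$, with no condition when $b=*$; and
- $W_p=^aL$ for every $p\in\mathbf F(T)$.

$\mathbf{TxtFex}^a_b$ is the collection of classes $\mathcal L$ all of whose members are so identified by one learning function.

We let languages with larger minimal grammars have more final grammars.

**Definition 4** A *vacillation bound* is a nondecreasing function $\beta:N\to I^+$, not necessarily recursive. $\mathbf F$ $\mathbf{TxtFex}^a_\beta$-*identifies* an r.e. language $L$ if it $\mathbf{TxtFex}^a_b$-identifies $L$ with $b=\beta(\mathrm{mg}(L))$. The collection $\mathbf{TxtFex}^a_\beta$ is defined accordingly.

As in [5], we keep track of a learner's $n$ most recent distinct conjectures:
$$\mathbf{Last}_n(\mathbf F,\sigma)=\bigl\{\mathbf F(\sigma[x]) \bigm| x\le|\sigma|\ \wedge\ \mathrm{card}\{\mathbf F(\sigma[y])\mid x\le y\le|\sigma|\}\le n\bigr\}.$$
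This set has at most $n$ members.

**Lemma 5** *Suppose $\mathbf F$ outputs finitely many distinct grammars on $T$, and $n\ge1$. For all sufficiently large $x$ we have $\mathbf F(T[x])\in\mathbf F(T)$, and:*

*(a) if $\mathrm{card}(\mathbf F(T))\le n$, then $\mathbf F(T)\subseteq\mathbf{Last}_n(\mathbf F,T[x])$;*

*(b) if $\mathrm{card}(\mathbf F(T))\ge n$, then $\mathbf{Last}_n(\mathbf F,T[x])$ is an $n$-element subset of $\mathbf F(T)$.*

Proof. After some point only final grammars are output. Once each of them has been output again after that point, every final grammar is more recent than every other grammar. ∎

## 3 Bounds on the Size of Final Grammars

Freivalds [7] introduced nearly minimal size programs in the learning of functions. Kinber [12] showed that requiring them reduces learning power. Chen [6] showed that it does not when finitely many anomalies are tolerated. Case, Jain and Sharma [5] carried the subject over to vacillatory language learning. Their definition extends directly to variable bounds.

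**Definition 6**

(a) A function $h$ is a *parsimony factor* for $\mathbf G$ on $\mathcal L$ if $p\le h(\mathrm{mg}(L))$ whenever $L\in\mathcal L$, $T$ is a text for $L$, and $p\in\mathbf G(T)$.

(b) $\mathcal L\in\mathbf{TxtMfex}^a_\beta$ if some $\mathbf G$ $\mathbf{TxtFex}^a_\beta$-identifies all members of $\mathcal L$ and has a recursive parsimony factor on $\mathcal L$. Here $\beta$ may also be a constant or $*$.

(c) $\mathbf G$ *$(d,M)$-identifies* $L$ if it $\mathbf{TxtFex}^*_d$-identifies $L$ and all its final grammars, on all texts for $L$, are at most $M$.

Our starting point is the following dichotomy.

**Theorem 7** [5, Theorems 25, 29 and 30]

*(a) $\mathbf{TxtMfex}^*_n=\mathbf{TxtFex}^*_n$ for every $n\in I^+$.*

*(b) $\mathbf{TxtFex}^0_*\not\subseteq\mathbf{TxtMfex}^*_*$.*

*(c) $\mathbf{TxtFex}^0_1\not\subseteq\mathbf{TxtMfex}^m_*$ for every $m\in N$.*

We use only part (c). Parts (a) and (b) are consequences of Theorem 13 below. Theorem 15 gives the optimal parsimony factor, and Theorems 17 and 19 treat learners with no known vacillation bound.

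The closest later work concerns functions. Freivalds and Jain [8] studied minimal identification in Kolmogorov systems. Freivalds, Botuscharov and Wiehagen [9] studied learners that are given an upper bound on the minimal program. Ambainis, Case, Jain and Suraj [1] obtained hierarchies for limiting recursive parsimony factors. We know of no earlier extension of Theorem 7(a) beyond constant bounds.

## 4 A Size Reduction Lemma

All our upper bounds come from one construction. It maintains a sequence of *tables*. Table $k$ works on the guess that the input language is $W_{j_k}$ and that $n_k$ final grammars suffice for it. A table with the right language and too small a value of $n_k$ still supplies correct grammars, although it may increase vacillation.

Two ingredients come from the proof of Theorem 7(a) in [5]: grammars that follow a learner's changing conjectures, and a comparison of $W_j$ with the input that lengthens after each change. The tables search for locking sequences in the manner of Blum and Blum [2] and Fulk [10]. The proof in [5] uses Case's order independence theorem [4] for a fixed bound. We avoid it by running the learner on the input prefixed by a table's own sequence.

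**Lemma 8** *Let $\mathbf F$ be a learning function and $(j_k,n_k)_{k\in N}$ a recursive sequence with $n_k\ge1$. Put $m_k=\sum_{l<k}n_l$. There are a learning function $\mathbf G$ and a recursive function $z$ with the following property.*

*Suppose $b\in I^+$, $\mathbf F$ $\mathbf{TxtFex}^*_b$-identifies $L$, $W_{j_{k^*}}=L$, and $n_{k^*}\ge b$. Then $\mathbf G$ $(d,M)$-identifies $L$, where*
$$d=b+\sum_{k<k^*,\ W_{j_k}=L,\ n_k<b}n_k,\qquad M=\max\{z(t)\mid t<m_{k^*+1}\}.$$
*In a Kolmogorov system we can have $M\le c\,m_{k^*+1}$, with $c$ independent of $L$, $b$ and $k^*$.*

Proof of Lemma 8. At stage $s$, table $k$ holds a sequence $\sigma_k^s$ and the set $D_k^s=\mathbf{Last}_{n_k}(\mathbf F,\sigma_k^s)$. The sequence $\sigma_k^0$ is empty.

> Begin stage $s$ for table $k$
>
> Look for the least $\rho$ over $W_{j_k,s}$ such that $|\rho|\le s$ and $\mathbf F(\sigma_k^s\rho)\notin D_k^s$.
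>
> If there is one, let $\sigma_k^{s+1}=\sigma_k^s\,\rho\,\mathrm{list}(W_{j_k,s})$. Otherwise let $\sigma_k^{s+1}=\sigma_k^s$.
>
> End stage $s$

List $D_k^s$ in increasing order as $q(k,0,s),q(k,1,s),\dots$. For $r<n_k$ let
$$V_{m_k+r}=\bigcup_s W_{q(k,r,s),\,s},$$
where the union is over those $s$ for which $q(k,r,s)$ is defined. The sequence $(V_t)$ is uniformly r.e. Choose a recursive $z$ with $W_{z(t)}=V_t$, and with $z(t)\le c(t+1)$ if $\varphi$ is a Kolmogorov system.

Call table $k$ *admissible* on $T[x]$ if

1. $\mathrm{content}(\sigma_k^x)\subseteq\mathrm{content}(T[x])$;
2. $\mathrm{content}(T[\min(x,|\sigma_k^x|)])\subseteq W_{j_k,x}$; and
3. $\mathbf F(\sigma_k^x\,T[y])\in D_k^x$ for all $y\le x$.

> Begin $\mathbf G(T[x])$
>
> If no table $k\le x$ is admissible, output $0$.
>
> Otherwise take the least admissible $k$, find $r$ with $q(k,r,x)=\mathbf F(\sigma_k^x\,T[x])$, and output $z(m_k+r)$.
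>
> End $\mathbf G(T[x])$

Call table $k$ *stable* if it changes only finitely often, and write $\sigma_k,D_k$ for its last values. A stable table satisfies
$$\mathbf F(\sigma_k\rho)\in D_k\quad\text{for all }\rho\text{ over }W_{j_k}.\tag{1}$$
Moreover, if $q(k,r,s)$ has the eventual value $q$, then $V_{m_k+r}=^*W_q$. For an unstable table, $T_k=\bigcup_s\sigma_k^s$ is a text for $W_{j_k}$.

Fix $L$, $b$ and $k^*$ as in the statement, and a text $T$ for $L$.

**Claim 9** *If table $k$ is unstable and $W_{j_k}=L$, then $n_k<b$, and $V_{m_k+r}=^*L$ for every $r<n_k$.*

Proof of Claim 9. The text $T_k$ is for $L$, so Lemma 5 applies to it. Each change of the table produces an initial segment $\sigma_k^s\rho$ of $T_k$ on which the output is outside $\mathbf{Last}_{n_k}(\mathbf F,\sigma_k^s)$. There are infinitely many changes. By Lemma 5(a), $n_k<\mathrm{card}(\mathbf F(T_k))\le b$.

By Lemma 5(b), for all large $s$ the grammar $q(k,r,s)$ is defined and belongs to $\mathbf F(T_k)$. Thus $V_{m_k+r}$ is the union of a finite set and the languages $W_q$ for which $q=q(k,r,s)$ infinitely often. These form a nonempty finite family of finite variants of $L$. ∎ (Claim 9)

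**Claim 10** *If table $k$ is unstable and $W_{j_k}\ne L$, then it is admissible on only finitely many $T[x]$.*

Proof of Claim 10. An element of $W_{j_k}-L$ eventually enters $\sigma_k^x$ and falsifies condition 1 permanently. Since $|\sigma_k^x|\to\infty$, an element of $L-W_{j_k}$ eventually falsifies condition 2 permanently. ∎ (Claim 10)

For a stable table, each of the three conditions has an eventually constant truth value. Table $k^*$ is stable by Claim 9. It is eventually always admissible, by (1) and $W_{j_{k^*}}=L$. Let $k_0\le k^*$ be the least stable table that is eventually always admissible.

By the claims, from some point on $\mathbf G$ uses only table $k_0$ and unstable tables $k<k_0$ with $W_{j_k}=L$ and $n_k<b$. Each such unstable table supplies at most $n_k$ grammars, all for finite variants of $L$.

For table $k_0$, condition 1 shows that $\sigma_{k_0}T$ is a text for $L$. Hence $\mathbf F(\sigma_{k_0}T[x])$ eventually takes at most $b$ values, all grammars for finite variants of $L$. The stable table replaces each of these by one fixed grammar for a finite variant of $L$.

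So $\mathbf G$ eventually outputs at most $d$ different grammars. Each is correct up to finitely many anomalies and has the form $z(t)$ with $t<m_{k^*+1}$. ∎ (Lemma 8)

## 5 A Counting Lemma

One learning function $\mathbf F_0$ serves for all our lower bounds. It reads grammars from its input, as the learners for the self-describing classes of [4, 5] do. We add a way to switch these descriptions on and off, which will be needed in Section 8.

A *key* is a number $\langle0,c\rangle$. A *signal* is a number $\langle1,Z,p,x\rangle$, where $Z$ is a finite set of keys. The coding is chosen so that no key is a signal. The *tag* of this signal is $p$. The signal is *live* in a set $X$ if it belongs to $X$ and $Z\subseteq X$.

$\mathbf F_0$ initially outputs $0$. When a datum causes some signals to become live in the data seen so far, $\mathbf F_0$ outputs the tag of the least such signal. Otherwise it repeats its last conjecture.

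**Lemma 11** *Suppose $L$ has infinitely many live signals, all but finitely many of them have tags in a finite set $D$, and $W_p=^aL$ for every $p\in D$. Then $\mathbf F_0$ $\mathbf{TxtFex}^a_{\mathrm{card}(D)}$-identifies $L$.*

Proof. On a text for $L$, each live signal of $L$ becomes live exactly once. Thus $\mathbf F_0$ reads a tag infinitely often, and eventually every tag it reads is in $D$. ∎

Fix a recursive function $v$ with $W_{v(e,u)}=\{x\mid\langle u,x\rangle\in W_e\}$, and put
$$\zeta_e(t)=\max\{v(e,2t')\mid t'\le t\}.$$
In a Kolmogorov system, obtain $v$ by giving the pair $(e,u)$ the number $2^e(2u+1)-1$ and applying Definition 2. Then, for a fixed $c\in I^+$,
$$\zeta_e(t)\le c_e(t+1),\qquad\text{where }c_e=c\,2^{e+2}.\tag{2}$$

The next lemma runs infinitely many copies of the diagonalization used in [5] for Theorem 7(b). The copies compete for the same small grammars, so their demands add up.

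**Lemma 12** *Suppose $\mathbf G$ $\mathbf{TxtFex}^*_*$-identifies every language that $\mathbf F_0$ $\mathbf{TxtFex}^0_1$-identifies. Let $b(e,t)\ge1$ and $M(e,t)$ be recursive functions. There are a number $e$, a set $S\subseteq N$, and pairwise distinct languages $X_t$ such that:*

*(a) for $t\in S$, we have $\mathrm{mg}(X_t)\le\zeta_e(t)$, $\mathbf F_0$ $\mathbf{TxtFex}^0_{b(e,t)}$-identifies $X_t$, and $\mathbf G$ does not $(*,M(e,t))$-identify $X_t$;*

*(b) for every number $M$,*
$$\sum_{t\notin S,\ M(e,t)=M}b(e,t)\le M+1.$$

Proof. Treat $e$ as a parameter. For $r<b(e,t)$ put
$$p_{t,r}=v(e,2\langle t,r\rangle+1),\qquad Y_{t,r}=\{\langle1,\emptyset,p_{t,r},\langle t,r,x\rangle\rangle\mid x\in N\}.$$
The sets $Y_{t,r}$ are infinite and pairwise disjoint. Let $X_t=\bigcup_rY_{t,r}$, and let $X_t^s$ be its finite part given by $x\le s$.

Start with the empty sequence $\tau_t^0$. If some $\rho$ over $X_t^s$ with $|\rho|\le s$ satisfies $\mathbf G(\tau_t^s\rho)>M(e,t)$, take the least one and put $\tau_t^{s+1}=\tau_t^s\,\rho\,\mathrm{list}(X_t^s)$. Otherwise put $\tau_t^{s+1}=\tau_t^s$. Let
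$$L_{t,r}=Y_{t,r}\cup\bigcup_s\mathrm{content}(\tau_t^s).$$
All these sets are r.e. uniformly in the parameters. By Kleene's recursion theorem we can choose $e$ so that $W_{v(e,2t)}=X_t$ and $W_{p_{t,r}}=L_{t,r}$ for all $t$ and all $r<b(e,t)$. Let $S$ be the set of $t$ for which $\tau_t^s$ changes infinitely often.

*Case 1: $t\in S$.* Then $\bigcup_s\tau_t^s$ is a text for $X_t$, and on it $\mathbf G$ exceeds $M(e,t)$ infinitely often. Also $W_{p_{t,r}}=X_t$ for every $r<b(e,t)$. Lemma 11 now gives (a).

*Case 2: $t\notin S$.* Let $\tau_t$ be the last value of $\tau_t^s$. Each $L_{t,r}$ is a finite variant of $Y_{t,r}$, and $\mathbf F_0$ $\mathbf{TxtFex}^0_1$-identifies it by Lemma 11. On a text for $L_{t,r}$ beginning with $\tau_t$, all outputs of $\mathbf G$ from $\tau_t$ on are at most $M(e,t)$. So some grammar at most $M(e,t)$ generates a finite variant of $Y_{t,r}$. Different pairs $(t,r)$ need different grammars, which gives (b). ∎

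## 6 When the Size Restriction Costs No Learning Power

The following theorem decides, for every vacillation bound, whether nearly minimal size can be had for free.

**Theorem 13** *Let $a\in N\cup\{*\}$ and let $\beta$ be a vacillation bound. Then*
$$\mathbf{TxtMfex}^a_\beta=\mathbf{TxtFex}^a_\beta\iff a=*\ \text{ and }\ \beta\text{ has a recursive upper bound}.$$
*If $\beta$ has no recursive upper bound, then even $\mathbf{TxtFex}^0_\beta\not\subseteq\mathbf{TxtMfex}^*_*$.*

A learner with a nondecreasing parsimony factor $h$ obeys the vacillation bound $h+1$. We therefore get a description of $\mathbf{TxtMfex}^*_*$ that refers only to the *number* of final grammars.

**Corollary 14** $\mathbf{TxtMfex}^*_*=\bigcup_{\beta\text{ recursive}}\mathbf{TxtFex}^*_\beta$.

Proof of Theorem 13. For finite $a$, equality fails by Theorem 7(c).

Suppose $\beta\le\hat\beta$ with $\hat\beta$ recursive, and $\mathbf F$ $\mathbf{TxtFex}^*_\beta$-identifies the members of $\mathcal L$. Apply Lemma 8 with $j_k=k$ and $n_k=\hat\beta(k)$. For $L\in\mathcal L$ take $k^*=\mathrm{mg}(L)$ and $b=\beta(k^*)$. No $k<k^*$ has $W_k=L$, so $d=b$. The function
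$$i\mapsto\max\{z(t)\mid t<\hat\beta(0)+\dots+\hat\beta(i)\}\tag{3}$$
is a recursive parsimony factor. Hence $\mathcal L\in\mathbf{TxtMfex}^*_\beta$.

For the remaining assertion, let $\mathcal L_\beta$ be the class of languages that $\mathbf F_0$ $\mathbf{TxtFex}^0_\beta$-identifies. Suppose $\mathbf G$ $\mathbf{TxtFex}^*_*$-identifies its members with a recursive parsimony factor $h$. We may take $h$ nondecreasing. It suffices to find $e$ such that
$$i\,\beta(i)\le h(\zeta_e(8i))\qquad\text{for all }i\ge1,\tag{4}$$
since this gives a recursive upper bound for $\beta$.

Partition $N$ into the blocks $B_r=\{t\mid 2^{r+1}-2\le t<2^{r+2}-2\}$. For $t\in B_r$ define
$$M(e,t)=h(\zeta_e(2^{r+2})),\qquad b(e,t)=\left\lfloor\frac{M(e,t)+1}{2^r}\right\rfloor+1.$$
Take $e$, $S$ and the $X_t$ from Lemma 12. Write $M_r$ and $b_r$ for the values of these two functions on $B_r$.

Since $2^rb_r>M_r+1$, Lemma 12(b) shows that fewer than $2^r$ of the $2^{r+1}$ members of $B_r$ lie outside $S$. The $X_t$ are distinct, so some $t\in B_r\cap S$ has $\mathrm{mg}(X_t)\ge2^r$. If $\beta(2^r)\ge b_r$, then $X_t\in\mathcal L_\beta$. In that case $\mathbf G$ would $(*,M_r)$-identify $X_t$, contrary to Lemma 12(a). Therefore $2^r\beta(2^r)\le M_r+1$.

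Given $i\ge1$, choose $r$ with $i<2^r\le2i$. Then $(i+1)\beta(i)\le h(\zeta_e(8i))+1$, and (4) follows. ∎

The two halves of this proof also agree quantitatively.

**Theorem 15** *Let $\varphi$ be a Kolmogorov system and $\beta$ a recursive vacillation bound.*

*(a) Every class in $\mathbf{TxtFex}^*_\beta$ can be $\mathbf{TxtFex}^*_\beta$-identified with parsimony factor $c(i+1)\beta(i)$ for some constant $c$.*

*(b) If the class $\mathcal L_\beta\in\mathbf{TxtFex}^0_\beta$ is $\mathbf{TxtFex}^*_*$-identified with a nondecreasing recursive parsimony factor $h$, then for some constant $c$ we have $h(ci)\ge i\beta(i)$ for all $i$.*

Proof. For (a), use (3) with $\hat\beta=\beta$ and $z(t)\le c(t+1)$. For (b), use (4) and note that (2) gives $\zeta_e(8i)\le9c_ei$ for $i\ge1$. ∎

Thus the optimal factor is $\Theta(i\beta(i))$ whenever $\beta(2i)=O(\beta(i))$. For unbounded $\beta$, part (b) rules out a linear factor for $\mathcal L_\beta$. By part (a), this class then belongs to no $\mathbf{TxtFex}^*_n$, so it is outside the scope of Theorem 7(a).

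The dependence of the factor on the class can be removed at arbitrarily small cost.

**Corollary 16** *Under the assumptions of Theorem 15, suppose $h(i)\ge i$ for all $i$ and $h(i)/((i+1)\beta(i))\to\infty$. Then every class in $\mathbf{TxtFex}^*_\beta$ can be $\mathbf{TxtFex}^*_\beta$-identified with parsimony factor $h$.*

Proof. Take the learner of Theorem 15(a), and choose $i_0$ with $c(i+1)\beta(i)\le h(i)$ for $i>i_0$. Using a finite lookup table, replace each output $p\le c(i_0+1)\beta(i_0)$ by the least $p'$ with $W_{p'}=^*W_p$. This increases neither the size nor the number of final grammars. If $\mathrm{mg}(L)\le i_0$, the new final grammars are at most $\mathrm{mg}(L)$. ∎

## 7 The Size of Final Grammars When No Bound Is Known

For an arbitrary learner, a recursive size bound in terms of $\mathrm{mg}(L)$ alone is impossible. We now ask for one new learner whose size bound adapts to the vacillation $b$ of the old learner on the language at hand. The new learner is given neither $b$ nor $\mathrm{mg}(L)$.

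**Theorem 17** *Let $\varphi$ be a Kolmogorov system. Let $h:N\times I^+\to I^+$ be recursive and nondecreasing in each argument, with $h(i,b)\ge b$. Put*
$$\nu(M)=\mathrm{card}\{(i,b)\mid h(i,b)\le M\}.$$
*Then statements (1)–(3) are equivalent.*

*(1) There is a constant $C$ with $\nu(M)\le CM$ for all $M\ge1$.*

*(2) For every $\mathbf F$ there are $\mathbf G$ and a constant $d$ such that, for all $b\in I^+$ and all $L$, if $\mathbf F$ $\mathbf{TxtFex}^*_b$-identifies $L$, then $\mathbf G$ $(*,\,d\,h(\mathrm{mg}(L),b))$-identifies $L$.*

*(3) There are $\mathbf G$ and a constant $d$ such that, for all $b\in I^+$ and all $L$, if $\mathbf F_0$ $\mathbf{TxtFex}^0_b$-identifies $L$, then $\mathbf G$ $(*,\,d\,h(\mathrm{mg}(L),b))$-identifies $L$.*

In particular, the product bound of Theorem 15 is no longer attainable. Among bounds that depend only on the product, the extra cost is exactly a logarithmic factor.

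**Corollary 18** *Let $f$ be recursive and nondecreasing, with $f(u)\ge u$. In a Kolmogorov system, statement (2) holds for $h(i,b)=f((i+1)b)$ if and only if $f(u)=\Omega(u\log u)$.*

Proof of Theorem 17. Let $w_M(i)$ be the largest $b$ with $h(i,b)\le M$, or $0$ if there is none. This function is computable from $M$ and $i$, nonincreasing in $i$, and at most $M$. Also $\nu(M)=\sum_iw_M(i)$.

(1) $\Rightarrow$ (2). For each $M$, the set of pairs $(j,r)$ with $h(j,2^r)\le M$ is finite, decidable and downward closed, so it can be listed completely from $M$. Hence we can recursively list all pairs $(j,r)$, without repetition, in nondecreasing order of $h(j,2^r)$. If the $k$-th pair is $(j,r)$, put $(j_k,n_k)=(j,2^{r+1})$. Apply Lemma 8.

Given $L$ and $b$, let $i=\mathrm{mg}(L)$ and $M=h(i,b)$. Choose $r$ with $2^r\le b<2^{r+1}$, and let $k^*$ be the position of $(i,r)$. Every pair $(j,r')$ up to that position satisfies $2^{r'}\le w_M(j)$. Summing geometric series gives
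$$m_{k^*+1}\le\sum_j4w_M(j)=4\nu(M)\le4C\,h(i,b).$$
Lemma 8 now gives (2).

(2) $\Rightarrow$ (3). This is a special case.

(3) $\Rightarrow$ (1). Take $\mathbf G$ and $d\in I^+$ as in (3), and suppose (1) fails. For every $c\ge1$, grouping the values of $i$ into intervals of length $c$ gives
$$\nu(M)\le cM+c\sum_{t\ge0}w_M(c(t+1)).$$
Hence, given $e$, an effective search finds $M_e$ and $\ell_e$ such that
$$\sum_{t<\ell_e}w_{M_e}(c_e(t+1))>dM_e+1,$$
with every summand positive. Here $c_e$ is the constant from Section 5. Let $b(e,t)$ be the $t$-th summand for $t<\ell_e$, and $1$ for other $t$. Let $M(e,t)=dM_e$.

Apply Lemma 12. By part (b), some $t<\ell_e$ belongs to $S$. For this $t$,
$$h(\mathrm{mg}(X_t),b(e,t))\le h(c_e(t+1),b(e,t))\le M_e.$$
So $\mathbf G$ $(*,dM_e)$-identifies $X_t$, contrary to part (a). ∎

Proof of Corollary 18. The number of pairs with $(i+1)b\le u$ is $\delta(u)=\sum_{b=1}^{u}\lfloor u/b\rfloor=\Theta(u\log(u+1))$. We have $\nu(M)=\delta(u)$ for the largest $u$ with $f(u)\le M$, and $\nu(M)=0$ if there is none. Therefore $\nu(M)=O(M)$ if and only if $\delta(u)=O(f(u))$. ∎

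## 8 The Number of Final Grammars When No Bound Is Known

In Theorems 7(a) and 13, making the final grammars small does not increase the bound on their number. This cannot be achieved for all $b$ by one learner, however large a recursive size bound we allow. The next theorem says exactly how many extra grammars are needed.

**Theorem 19** *Let $g:I^+\to N$ be recursive and nondecreasing. In every acceptable system, statements (1) and (2) are equivalent.*

*(1) $g(b)-b$ is unbounded above.*

*(2) For every $\mathbf F$ there are $\mathbf G$ and a recursive $h$ such that, for all $b\in I^+$ and all $L$, if $\mathbf F$ $\mathbf{TxtFex}^*_b$-identifies $L$, then $\mathbf G$ $(b+g(b),\,h(\mathrm{mg}(L),b))$-identifies $L$.*

Thus $2b+u(b)$ final grammars suffice for every unbounded nondecreasing recursive $u$, while $2b+C$ never suffice. Choosing $g$ to vanish on $\{1,\dots,n\}$ recovers Theorem 7(a), with a learner that also handles every larger $b$.

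The theorem extends Corollary 14 to noncomputable factors, including the limiting recursive factors considered for functions in [1]. The learner itself uses no oracle.

**Corollary 20** *Let $B$ be any oracle. A class can be $\mathbf{TxtFex}^*_*$-identified with a $B$-recursive parsimony factor if and only if it belongs to $\mathbf{TxtFex}^*_\beta$ for some $B$-recursive vacillation bound $\beta$.*

Proof of Corollary 20. A parsimony factor $f$ yields the vacillation bound $1+\max_{i'\le i}f(i')$. Conversely, Theorem 19 with $g(b)=2b$ turns a vacillation bound $\beta$ into the parsimony factor $h(i,\beta(i))$. ∎

Proof of Theorem 19.

(1) $\Rightarrow$ (2). By (1), successive searches produce a recursive sequence $1\le n_0<n_1<\cdots$ such that
$$g(n_k+1)\ge n_0+\dots+n_k\qquad\text{for all }k.$$
Let $(j_k)$ be a recursive sequence in which every number occurs infinitely often, and apply Lemma 8. Given $i=\mathrm{mg}(L)$ and $b$, take the least $k^*$ with $j_{k^*}=i$ and $n_{k^*}\ge b$. The size bound of the lemma is then a recursive function of $i$ and $b$.

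If no $n_k$ is below $b$, then $d=b$. Otherwise let $k$ be greatest with $n_k<b$. Then
$$d\le b+n_0+\dots+n_k\le b+g(n_k+1)\le b+g(b).$$

(2) $\Rightarrow$ (1). Suppose (2) holds and $g(b)\le b+C$ for all $b$, where $C\in N$. Apply (2) to $\mathbf F_0$. We obtain $\mathbf G$ and a recursive $h$, which we may take nondecreasing in both arguments, such that
$$\mathbf F_0\ \mathbf{TxtFex}^*_b\text{-identifies }L\ \Longrightarrow\ \mathbf G\ (2b+C,\,h(\mathrm{mg}(L),b))\text{-identifies }L.\tag{5}$$

The plan is to confine $\mathbf G$ to $2b+C$ grammars, as in Case's hierarchy proof [4], while building $b$ languages that differ pairwise on infinite sets. These languages use up $b$ of the grammars. A recursive procedure then produces $b+C+1$ further grammars in the confined set that are correct for none of them.

*Parameters.* By the operator recursion theorem [3], we may enumerate the languages of distinct grammars $j,p_1,p_2,\dots$ by a construction that knows these grammars. Put
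$$H(b)=h(j,b),\qquad \ell=C+2,\qquad n=H(\ell)+1+\ell,$$
$$D_0=\{p_1,\dots,p_{H(n)+n}\},\qquad A=\{0,\dots,H(n)+n+C\}.$$
Note that $\mathrm{card}(A)=\mathrm{card}(D_0)+C+1$.

*Tasks.* There are two kinds.

- $\mathrm{Match}(E)$, where $E\subseteq D_0$ and $\mathrm{card}(E)=\ell$. It has no subtasks.
- $\mathrm{Escape}(D,U)$, where $D\subseteq D_0$, $\mathrm{card}(D)\ge n$, $U\subseteq A$, and $\mathrm{card}(U)=\mathrm{card}(D)+C+1$.

If $\mathrm{card}(D)=n$, the subtasks of $\mathrm{Escape}(D,U)$ are all tasks $\mathrm{Match}(E)$ with $E\subseteq D$. If $\mathrm{card}(D)>n$, they are all tasks $\mathrm{Escape}(D-\{p\},U-\{k\})$ with $p\in D$ and $k\in U$.

*Calls.* The construction creates keys and signals. Let $X$ denote the finite set of elements created so far. Every created element is enumerated into $W_j$.

We maintain a stack of *calls* to tasks. A call placed directly above another is its *child*. A call $\alpha$ has the following data.

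- $D_\alpha$ is the set $E$ or $D$ of its task.
- $\kappa_\alpha$ is a new key, created when $\alpha$ is pushed.
- $Z_\alpha$ consists of the keys of $\alpha$ and of the calls below it.
- $X_\alpha$ is the set of elements created so far strictly after $\kappa_\alpha$.
- $\sigma_\alpha$ is a finite sequence. Initially it is the parent's current sequence followed by $\mathrm{list}(X)$, where $X$ already includes $\kappa_\alpha$. For the bottom call it is initially $\mathrm{list}(X)$.
- $K_\alpha=\mathbf{Last}_{2b+C}(\mathbf G,\sigma_\alpha)\cap\{0,\dots,H(b)\}$, where $b=\mathrm{card}(D_\alpha)$.

A signal is *private* until it is shared in step 1 below. At stage $s$, a grammar $k$ *touches* $p$ *for* $\alpha$ if $W_{k,s}$ contains a currently private signal of $X_\alpha$ with tag $p$. Each call has a goal.

- For $\mathrm{Match}(E)$: there is an injection $\mu:E\to K_\alpha$ such that $\mu(p)$ touches $p$ for $\alpha$, for every $p\in E$.
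- For $\mathrm{Escape}(D,U)$: some $k\in(K_\alpha\cap A)-U$ touches some $p\in D$ for $\alpha$.

Start by pushing a call to $\mathrm{Escape}(D_0,A)$.

> Begin stage $s$
>
> 1. Look for a call $\alpha$ on the stack and a sequence $\rho$ over $X$, with $|\rho|\le s$, such that $\mathbf G(\sigma_\alpha\rho)\notin K_\alpha$. If there is one, take the lowest such call and its least $\rho$, and *refresh* $\alpha$ as follows. Remove all calls above $\alpha$. Replace $\sigma_\alpha$ by $\sigma_\alpha\,\rho\,\mathrm{list}(X)$. *Share* all elements of $X_\alpha$, that is, enumerate them into $W_p$ for every $p\in D_\alpha$.
>
> 2. Let $\alpha$ now be the top call. For each $p\in D_\alpha$, create the signal $\langle1,Z_\alpha,p,s\rangle$ and enumerate it into $W_p$.
>
> 3. If the goal of $\alpha$ holds, remove $\alpha$; we say that it *returns*. Otherwise, if $\alpha$ has subtasks, push a call to the next one in a fixed cyclic order.
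>
> End stage $s$

Each stage is a finite effective procedure. The bottom call never returns, because its set $U$ is all of $A$. The height of the stack is bounded. So there is a highest call that is never removed. From now on $\alpha$ denotes this call, and $b=\mathrm{card}(D_\alpha)$.

**Claim 21** *The call $\alpha$ is refreshed only finitely often.*

Proof of Claim 21. Suppose not. Then the successive values of $\sigma_\alpha$ form a text $T$ for $W_j$. For each $p\in D_\alpha$, the language $W_p\subseteq W_j$ contains everything created after $\kappa_\alpha$, so $W_p=^*W_j$.

Infinitely many signals are created, and all are live in $W_j$. Those created after $\kappa_\alpha$ have tags in $D_\alpha$. By Lemma 11, $\mathbf F_0$ $\mathbf{TxtFex}^*_b$-identifies $W_j$. By (5), $\mathbf G$ $(2b+C,H(b))$-identifies $W_j$.

Lemma 5 now shows that eventually $\mathbf G(T)\subseteq K_\alpha$, and that eventually every output on $T$ from $\sigma_\alpha$ on lies in $\mathbf G(T)$. But each refresh produces an initial segment $\sigma_\alpha\rho$ of $T$ with output outside the current $K_\alpha$. This is a contradiction. ∎ (Claim 21)

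Call an event or object *late* if it occurs or is created after the last refresh of $\alpha$. If $\alpha$ is never refreshed, use instead the moment just after it is pushed. In both cases $\alpha$ is the top call at that moment. From now on $\sigma_\alpha$ and $K_\alpha$ denote their last values. We have
$$\mathbf G(\sigma_\alpha\rho)\in K_\alpha\qquad\text{for every }\rho\text{ over }W_j,\tag{6}$$
since otherwise $\alpha$ or a lower call would be refreshed at a late stage.

**Claim 22**

*(a) Every late child of $\alpha$ returns. The call $\alpha$ is on top in step 2 infinitely often, and it calls each of its subtasks infinitely often.*

*(b) The late signals created by $\alpha$, and the keys of its late children, are never shared. A signal that is private when a late child of $\alpha$ returns is never shared.*

*(c) For each late child $\gamma$ of $\alpha$, we have $K_\gamma\subseteq K_\alpha$ at all times.*

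Proof of Claim 22. (a) Each late child is removed, by the choice of $\alpha$. No call below it is refreshed late, so it is removed by returning. Then $\alpha$ is on top in step 2 of the next stage. Since $\alpha$ never returns, it continues through its cyclic order. If it has no subtasks, it stays on top.

(b) A late refresh is made by a late call $\gamma$ above $\alpha$. It shares only elements created strictly after $\kappa_\gamma$ while $\gamma$ is on the stack. No signal created by $\alpha$ and no key of a child of $\alpha$ is such an element. When a late child returns, no call remains above $\alpha$. Hence no element existing at that moment is shared afterwards.

(c) The sequence $\sigma_\gamma$ extends $\sigma_\alpha$ and is over $W_j$. Let $k\in K_\gamma$. If $k$ is output on an initial segment of $\sigma_\gamma$ extending $\sigma_\alpha$, then $k\in K_\alpha$ by (6).

Otherwise the last occurrence of $k$ is on an initial segment of $\sigma_\alpha$. From that occurrence through the end of $\sigma_\gamma$, at most $2\,\mathrm{card}(D_\gamma)+C\le2b+C$ distinct grammars are output. The same then holds through the end of $\sigma_\alpha$. Also $k\le H(\mathrm{card}(D_\gamma))\le H(b)$. So $k\in K_\alpha$. ∎ (Claim 22)

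Say that a grammar $k$ *meets* $p$ if $W_k$ contains infinitely many signals with tag $p$ that are created and never shared. We record two consequences of this definition.

- If $k$ meets $p\in D_\alpha$, then $k$ touches $p$ for $\alpha$ at all sufficiently large stages.
- If $k$ touches $p$ for $\gamma$ at the return of infinitely many late children $\gamma$ of $\alpha$, then $k$ meets $p$. Indeed, different children supply different signals, and these are never shared by Claim 22(b).

**Claim 23** *For each $p\in D_\alpha$ there is $\pi(p)\in K_\alpha$ that meets $p$ and meets no other member of $D_0$. In particular, $\pi$ is injective.*

Proof of Claim 23. Let $L_p=\mathrm{content}(\sigma_\alpha)\cup W_p$. Then $Z_\alpha\subseteq L_p\subseteq W_j$. Only finitely many created elements are not late, and $\sigma_\alpha$ contains no late element.

By Claim 22(a) and (b), $L_p$ contains infinitely many late signals created by $\alpha$, and they all have tag $p$. They are live in $L_p$. Every other late signal has in its key set the key of a late child of $\alpha$. That key is never shared and so is not in $L_p$. Such a signal is therefore not live in $L_p$.

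Since $W_p=^*L_p$, Lemma 11 shows that $\mathbf F_0$ $\mathbf{TxtFex}^*_1$-identifies $L_p$. So (5) applies to $L_p$. Let $\pi(p)$ be a final grammar of $\mathbf G$ on a text for $L_p$ beginning with $\sigma_\alpha$. Then $W_{\pi(p)}=^*W_p$, and $\pi(p)\in K_\alpha$ by (6).

Finally, $W_p$ contains infinitely many never-shared signals with tag $p$, and none with any other tag. ∎ (Claim 23)

There are three possibilities for the task of $\alpha$.

*Case 1: the task is $\mathrm{Match}(E)$.* The injection $\pi$ satisfies the goal at all large stages. So $\alpha$ returns, a contradiction.

In the other two cases the task is $\mathrm{Escape}(D,U)$. Its goal is tested infinitely often and never holds when tested. Therefore
$$\text{every }k\in K_\alpha\cap A\text{ that meets a member of }D\text{ belongs to }U.\tag{7}$$

*Case 2: the task is $\mathrm{Escape}(D,U)$ and $b=n$.* Here $K_\alpha\subseteq\{0,\dots,H(n)\}\subseteq A$, so $\pi(D)\subseteq U$ by (7). At most $H(\ell)+1$ members of $D$ have $\pi(p)\le H(\ell)$. By the choice of $n$, there is an $\ell$-element set $E\subseteq D$ with $\pi(p)>H(\ell)$ for all $p\in E$.

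Infinitely many late children with task $\mathrm{Match}(E)$ return. There are finitely many injections from $E$ into $\{0,\dots,H(\ell)\}$, so one injection $\mu$ witnesses infinitely many of these returns. For $p\in E$, the grammar $\mu(p)$ meets $p$. It belongs to $K_\alpha$ by Claim 22(c), and hence to $U$ by (7).

Now $\mu(p)\ne\pi(q)$ for $q\ne p$, because $\pi(q)$ does not meet $p$. Also $\mu(p)\ne\pi(p)$, because $\mu(p)\le H(\ell)<\pi(p)$. So $\mu(E)$ and $\pi(D)$ are disjoint subsets of $U$. This gives
$$n+C+1=\mathrm{card}(U)\ge n+\ell=n+C+2,$$
a contradiction.

*Case 3: the task is $\mathrm{Escape}(D,U)$ and $b>n$.* Fix $k\in U$ and $p\in D$. Infinitely many late children with task $\mathrm{Escape}(D-\{p\},U-\{k\})$ return. One pair $(k',q)$, with
$$k'\in A-(U-\{k\}),\qquad q\in D-\{p\},$$
witnesses infinitely many of these returns. Then $k'$ meets $q$, and $k'\in K_\alpha$ by Claim 22(c). By (7), $k'\in U$, which forces $k'=k$.

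Thus $k\in K_\alpha$. Also $k\ne\pi(p)$, since $k$ meets $q\ne p$. As $k$ and $p$ were arbitrary, $U$ and $\pi(D)$ are disjoint subsets of $K_\alpha$. This gives
$$2b+C\ge\mathrm{card}(K_\alpha)\ge(b+C+1)+b,$$
a contradiction.

All three cases are impossible, so no $\mathbf G$ and $h$ satisfy (5). ∎ (Theorem 19)

## 9 Conclusion

When finitely many anomalies are tolerated, a recursive bound on the number of final grammars and a recursive bound on their size give the same learning power. The constant bounds of Case, Jain and Sharma are the first instance of this equivalence.

The table summarizes the costs of making final grammars small. Here $i=\mathrm{mg}(L)$, and explicit rates of growth refer to Kolmogorov systems.

| Setting | Attainable | Not attainable in general |
|---|---|---|
| Recursive vacillation bound $\beta$ | $\beta(i)$ final grammars of size $O((i+1)\beta(i))$ | A nondecreasing recursive factor $h$ for which $h(ci)\ge i\beta(i)$ fails for every constant $c$ |
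| Unknown $b$: size | $O(h(i,b))$, for $h$ as in Theorem 17 with $\nu(M)=O(M)$ | $O(h(i,b))$, for such $h$ with $\nu(M)\ne O(M)$ |
| Unknown $b$: number, with recursively bounded size | $2b+u(b)$, for any unbounded nondecreasing recursive $u$ | $2b+C$, for any constant $C$ |

Two questions remain. Theorems 17 and 19 use different sequences of tables, and we do not know how closely one learner can approach both optima at once. Also, the lower bound of Theorem 19 uses anomalies in the grammars of the original learner, whereas those of Theorems 13, 15 and 17 do not. We do not know the corresponding threshold when the original final grammars are exactly correct.

## References

[1] A. Ambainis, J. Case, S. Jain, and M. Suraj. Parsimony hierarchies for inductive inference. *Journal of Symbolic Logic*, 69:287–327, 2004.

[2] L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.

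[3] J. Case. Periodicity in generations of automata. *Mathematical Systems Theory*, 8:15–32, 1974.

[4] J. Case. The power of vacillation in language learning. *SIAM Journal on Computing*, 28:1941–1969, 1999.

[5] J. Case, S. Jain, and A. Sharma. Vacillatory learning of nearly minimal size grammars. *Journal of Computer and System Sciences*, 49:189–207, 1994. Theorem numbers refer to the authors' version dated March 11, 2007.

[6] K. Chen. Tradeoffs in the inductive inference of nearly minimal size programs. *Information and Control*, 52:68–86, 1982.

[7] R. Freivalds. Minimal Gödel numbers and their identification in the limit. *Lecture Notes in Computer Science*, 32:219–225, 1975.

[8] R. Freivalds and S. Jain. Kolmogorov numberings and minimal identification. *Theoretical Computer Science*, 188:175–194, 1997.

[9] R. Freivalds, O. Botuscharov, and R. Wiehagen. Identifying nearly minimal Gödel numbers from additional information. *Annals of Mathematics and Artificial Intelligence*, 23:199–209, 1998.

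[10] M. Fulk. Prudence and other conditions on formal language learning. *Information and Computation*, 85:1–11, 1990.

[11] E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[12] E. B. Kinber. On a theory of inductive inference. *Lecture Notes in Computer Science*, 56:435–440, 1977.

[13] D. Osherson and S. Weinstein. Criteria of language learning. *Information and Control*, 52:123–138, 1982.

[14] H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, New York, 1967.

[15] C. P. Schnorr. Optimal enumerations and optimal Gödel numberings. *Mathematical Systems Theory*, 8:182–191, 1974.
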